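# Soft Attention Transformers and BSS-Machines in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which binary languages are decided in polynomially many steps by recursive softmax transformers with feedforward activations and exact real arithmetic, provided that the answers are correct throughout an interval of temperatures. No gap between accepting and rejecting outputs is assumed. For rational weights these are exactly the languages in $\mathrm{P}^{\mathrm{PosSLP}}$, the polynomial time class of BSS-machines without constants. For arbitrary real weights they are exactly the binary languages decided in polynomial time by BSS-machines with real constants. The main step is an elimination of the exponential function, which uses no hypothesis from transcendental number theory.

## 1 Introduction

The model for classifying an analog architecture is the work of Siegelmann and Sontag [1994, 1995]. Their recurrent networks decide P in polynomial time if the weights are rational, and P/poly if they are real. For transformers, Pérez et al. [2021] proved Turing-completeness with hard attention, and Merrill and Sabharwal [2024] characterized P by polynomially long chains of thought. Yin and Gao [2026] obtained P for softmax transformers that feed back entire vectors, as proposed by Hao et al. [2024]. Their model has polynomial precision and a fixed acceptance gap.

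Ehrmuth [2026] studied such feedback in exact arithmetic and compared it to BSS-machines. With hard attention and arithmetic circuits as activation functions, the two models are polynomially equivalent. With feedforward networks, one only gets linear BSS-machines with degree-2 branching. That paper closes by asking whether there are similar results for soft attention.

**Motivation** Soft attention is the variant used in practice, but it is not algebraic. After $t$ steps the exponential function is nested $\Theta(t)$ times, and halting depends on an exact zero test. Schanuel's conjecture makes such tests decidable for rational weights [Macintyre and Wilkie, 1996], but it is a qualitative statement and gives no time bound. Real weights add a second difficulty. If a weight is a suitable Liouville number, the tested values are not bounded below by any prescribed function of $t$, so truncating the computation cannot work. It is therefore unclear whether any algebraic machine can keep up with such a transformer.

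**Main Results** We show that BSS-machines can, on binary inputs, unless the transformer relies on a finely tuned temperature. Let $\beta$ be the inverse temperature of the softmax. The following two upper bounds hold for feedforward activations, which may also contain sign gates and layer normalization.

1. For rational weights, a deterministic BSS-machine without constants finds in polynomial time a subinterval of any fixed interval of values of $\beta$, together with the exact outcome of the run on that subinterval (Theorem 3.6).
2. For *every* choice of real weights and almost every $\beta$, a language decided in polynomial time by the transformer is decided in polynomial time by a BSS-machine with real constants (Theorem 4.4).

Both bounds are attained by transformers with plain ReLU networks that work on a whole interval of temperatures. This gives two exact characterizations (Theorem 6.1). They concern languages decided on an interval, and we make no claim about one prescribed temperature.

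The proofs rest on the fact that the transformer is algebraic at $\beta=0$. We show that exponentially many Taylor coefficients at this point control each tested value at all temperatures, uniformly in the weights. For this we use the bound of Khovanskii [1991], which also underlies the VC-dimension estimates of Karpinski and Macintyre [1997] and Dooley et al. [2026]. The passage from counting zeros to growth inequalities follows Khovanskii and Yakovenko [1996] and Roytwarf and Yomdin [1997]. The new steps are a deterministic search for a suitable temperature, a replacement of arbitrary weights by well-conditioned ones, and a way to store the replacements for all input lengths in finitely many constants.

**Organization** Section 2 defines the models. Section 3 develops the analytic tools and treats rational weights, and Section 4 treats real weights. Section 5 gives the converse simulation. The full proofs are in the appendix.

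## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and $\log$ for the binary logarithm. Input words are nonempty, and $R$ is either $\mathbb Q$ or $\mathbb R$.

### 2.1 Transformers

**Definition 2.1.** $\mathbf{FF}_R$ is the set of functions computed by feedforward networks made of affine maps with coefficients in $R$ and ReLU gates. Networks for $\mathbf{FF}_R[\mathrm{sign},\mathrm{norm}]$ may also use sign gates and normalizations $\bar v\mapsto \bar v/\sqrt{\varepsilon+\gamma\sum_i v_i^2}$ with positive $\varepsilon,\gamma\in R$.

**Definition 2.2.** A *transformer with weights in $R$* maps a sequence of vectors in $\mathbb R^d$ to a sequence of the same length. It first applies an input embedding to each vector and adds the position to a designated coordinate. Then it applies a fixed number of layers. At inverse temperature $\beta$, an attention head with matrices $A,B\in R^{d\times d}$ turns a sequence $Y$ into

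$$Z_i=\frac{\sum_j \exp(\beta\, AY_i\cdot BY_j)\,Y_j}{\sum_j \exp(\beta\, AY_i\cdot BY_j)}.$$

A layer applies its activation function to $Y_i$ and the vectors $Z_i$ of its heads. The input embedding and the activation functions lie in $\mathbf{FF}_R[\mathrm{sign},\mathrm{norm}]$. The transformer is *plain* if they lie in $\mathbf{FF}_R$.

### 2.2 Recursion

A word $x\in\{0,1\}^n$ is presented as $n$ vectors that contain $2x_i-1$ in a coordinate $v$ and zero elsewhere.

**Definition 2.3.** A step of **R**-*recursion* appends a zero vector to the sequence and replaces the sequence by the output of the transformer. In **C**-*recursion*, the sums in Definition 2.2 range over $j\le i$, and a step appends the last output vector to the sequence. A run halts after the first step in which the last vector has a nonzero coordinate $hlt$. It accepts if this coordinate is positive.

**R**-recursion is due to Ehrmuth [2026], and **C**-recursion is the continuous chain of thought. All our results hold for both.

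**Definition 2.4.** Let $I=[\beta_1,\beta_2]$ with rational $0<\beta_1<\beta_2$. A language $L\subseteq\{0,1\}^*$ is in $\mathbf{Soft}_R(I)$ if there are a transformer with weights in $R$ and a polynomial $t$ with the following property. For every $\beta\in I$ and every word $x$, the run halts within $t(|x|)$ steps and accepts exactly if $x\in L$.

### 2.3 BSS-Machines

A BSS-machine over $\mathbb R$ performs arithmetic operations and comparisons of real numbers at unit cost. Let $\mathrm{BP}(\mathrm P_{\mathbb R})$ be the class of binary languages decided in polynomial time by machines with finitely many real constants. Let $\mathrm{BP}(\mathrm P^0_{\mathbb R})$ be the corresponding class for *constant-free* machines, which use only $0$ and $1$. Division can be allowed, since numerators and denominators can be stored separately. A polynomial time machine can be unrolled, in polynomial time, into circuits over $\{+,-,\times,\mathrm{sign}\}$ whose output is a sign gate with value $\pm1$ [Blum et al., 1998, Chapter 18].

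PosSLP asks whether an arithmetic circuit with constant $1$ computes a positive integer. Allender et al. [2009] proved $\mathrm{BP}(\mathrm P^0_{\mathbb R})=\mathrm P^{\mathrm{PosSLP}}$ and placed this class in the counting hierarchy. It contains the sum of square roots problem, which is not known to be in P.

### 2.4 Moderate Numbers

Let $s$ be a size parameter, which will be polynomial in the running time. A quantity is *moderate* if it is at most $2^{s^{O(1)}}$. Implied constants depend only on the fixed transformer or machine, its time bound and the range of temperatures. If $K$ is a moderate integer, repeated squaring computes $2^{\pm K}$ with $s^{O(1)}$ operations.

A *set* is moderate if it is defined by an existential formula over the reals with $s^{O(1)}$ variables and moderately many integer polynomials, whose degrees and coefficient lengths are moderate. By single exponential quantifier elimination [Basu et al., 2006, Theorem 14.16], it then has a quantifier-free definition of the same kind. Hence projections of moderate sets are moderate, and so are intersections of moderately many of them.

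**Lemma 2.5.**

(a) *For a moderate subset of $\mathbb R$, there is a moderate $K$ such that all nonzero boundary points have absolute value in $[2^{-K},2^K]$.*

(b) *For a moderate subset of $\mathbb R^m$ with empty interior, there is a moderate $Q_0$ such that the set does not contain $(2^{-Q},2^{-Q^2},\dots,2^{-Q^m})$ for any integer $Q\ge Q_0$.*

*Proof.* Every boundary point is a zero of a nonzero polynomial from the quantifier-free definition. So (a) is Cauchy's bound on roots. In (b), every point of the set is a boundary point. If $Q$ exceeds the degree of a polynomial, the values of distinct monomials at the given point differ by factors of at least $2^Q$. If $2^Q$ also exceeds the sum of the absolute values of its coefficients, one term dominates all others. □

## 3 Simulating Transformers with BSS-Machines

Fix a transformer $T$ with weights $w\in\mathbb R^c$ and an integer upper bound $\Gamma$ for $\beta$. Fix a compact box $W\ni w$ with rational corners on which the parameters of all normalizations stay positive.

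### 3.1 Freezing the Tests

The *tests* of a run are the arguments of its ReLU and sign gates and the values of $hlt$, in order of evaluation. Once the sign of a test is known, we *freeze* its gate by replacing it with a constant or the identity. The next test then becomes an analytic function of the following kind.

**Definition 3.1.** A *soft circuit* is a sequence of gates. It begins with $\beta$, $1/2$ and the $c$ weights. Each further gate has the form $g+g'$, $g-g'$, $gg'$ or $g^{-1/2}$ for earlier gates $g,g'$, or belongs to a block of $k$ gates

$$\exp(\beta g_{i_l})\Big/\sum_{m=1}^k\exp(\beta g_{i_m}),\qquad l=1,\dots,k,$$

where the $g_{i_l}$ precede the block. The circuit is *$s$-tame* if it has at most $s$ gates and, on all of $[0,\Gamma]\times W$, every gate is defined and has absolute value at most $2^s$. We write $f(\beta,w)$ for the last gate and always assume $s\ge10$.

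**Lemma 3.2.** *For inputs of length $n$ and runs of $t$ steps there is an $s=(n+t)^{O(1)}$ with the following property. There are at most $s$ tests, and for any choice of signs for the earlier tests, the next one is computed by an $s$-tame circuit. This circuit can be constructed in polynomial time.*

A BSS-machine cannot evaluate a soft circuit exactly. It can obtain exponentially many digits by the method of Brent [1976].

**Lemma 3.3.** *Given an $s$-tame circuit, a point of $[0,\Gamma]\times W$ and an integer $N\ge2$, a constant-free BSS-machine computes $f$ with error at most $2^{-N}$ in time polynomial in $s$ and $\log N$.*

### 3.2 Comparing Temperatures

For a function $G$ of $\beta$ and an order $p$, put

$$a_j(G,b)=\frac{G^{(j)}(b)}{j!},\qquad [G]_b=\max_{0\le j\le p}|a_j(G,b)|.$$

The next lemma covers linear combinations of two copies of a circuit. This will be essential for real weights.

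**Lemma 3.4.** *There are moderate integers $p$ and $K$ with the following property. Let $f$ be computed by an $s$-tame circuit, and let $G=\lambda f(\cdot,w_1)+\lambda' f(\cdot,w_2)$ with $w_1,w_2\in W$ and $\lambda,\lambda'\in\mathbb R$. Then for all $b,b'\in[0,\Gamma]$:*

(a) $[G]_{b'}\le 2^K[G]_b$.

(b) $|a_j(G,b)|\le 2^{K(j+1)}[G]_b$ *for all $j\ge0$.*

(c) $|G(\beta)|\ge2^{-K}[G]_0$ *for all $\beta\in[0,\Gamma]$ outside a set of measure at most $2^{-s^2}$.*

From now on, $p$ is this number.

### 3.3 Finding a Temperature

Part (c) says that most temperatures keep a test away from zero. A deterministic machine has to find one, although the test may have exponentially many zeros. We show that $s+1$ candidates suffice. The Taylor coefficients depend on only $s$ numbers, the values of the gates, and so they cannot cancel at $s+1$ widely different scales. The argument is inspired by the Witness Theorem of Blum et al. [1998].

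**Lemma 3.5.** *There is a moderate $Q_0$ such that the following holds for all integers $Q\ge Q_0$ and $N\ge1$. Let $G=f(\cdot,w)$ for an $s$-tame circuit, let $[b,b+2^{-N}]\subseteq[0,\Gamma]$, and put $\varepsilon_r=2^{-Q^rN}$. Then there is an $r\in\{1,\dots,s+1\}$ with*

$$|G(b+\varepsilon_r)|\ge\tfrac12\,\varepsilon_r^{\,p}\,[G]_b.$$

At $\beta=0$ every attention head takes a uniform average. For rational weights, $[G]_0$ is therefore an algebraic number, and it is either zero or at most doubly exponentially small. Lemma 3.4(a) carries this bound to $b$. So evaluating $G$ at the candidates either reveals a nonzero sign or proves that $G$ vanishes identically.

Later tests depend on the outcomes of earlier ones. We handle them one at a time and move the temperature by amounts too small to affect the signs already found. This resembles controlled perturbation in computational geometry [Halperin and Shelton, 1998].

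**Theorem 3.6.** *Let $T$ have rational weights and let $I$ be as in Definition 2.4. There is a constant-free BSS-machine that, given a word $x$ and a number $t$, runs in time polynomial in $|x|+t$ and computes*

- *an interval $J\subseteq I$ of positive length on which all tests in the first $t$ steps of $T$ on $x$ have constant signs, and*
- *these signs.*

*In particular, if $T$ decides $L$ within a common polynomial time bound for all $\beta$ in a dense subset of $I$, then $L\in\mathrm P^{\mathrm{PosSLP}}$.*

## 4 Simulating Transformers with Real Weights

For real weights, $[G]_0$ can be nonzero and yet far too small for Lemma 3.3. We therefore simulate the transformer with different weights that produce the same signs.

### 4.1 Replacing the Weights

Apply Lemma 3.4(a) to the difference of two rescaled copies of a circuit. It shows that the direction of the vector $(a_0,\dots,a_p)$ at $\beta=0$ determines the function on $[0,\Gamma]$ up to a positive factor, and does so in a stable way. Prescribing this direction approximately is a semialgebraic condition on the weights. Such a condition has a well-conditioned solution whenever it has any solution.

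**Lemma 4.1.** *Let $w\in W$ be arbitrary. There are a moderate $K'$ and points $w_s\in W$ such that the following holds for almost every $\beta\in[0,\Gamma]$ and all $s$ that are sufficiently large in terms of $\beta$. For every $s$-tame circuit, $f(\beta,w_s)$ has the same sign as $f(\beta,w)$, and it is either zero or at least $2^{-K'}$ in absolute value.*

A BSS-machine that is given $(\beta,w_s)$ can thus follow the run of $T$.

### 4.2 Storing the Replacements

The point $w_s$ depends on the input length, while a machine has only finitely many constants. Constants that depend on the length were studied by Chapuis and Koiran [1999]. We show that on binary inputs they add no power.

**Definition 4.2.** A language $L$ has *bounded real advice* if there are a number $c$, points $\omega_n\in\mathbb R^c$ and a constant-free polynomial time BSS-machine that accepts $(x,\omega_{|x|})$ exactly if $x\in L$.

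A family of *stable circuits* has polynomial size, gates for $+,-,\times$, ReLU and reciprocals, and constants from a fixed finite set. On binary inputs of length $n$, reciprocals are taken only of positive numbers, all gates have absolute value at most $2^{2^{n^{O(1)}}}$, and the output is $\pm1$.

We cannot simply concatenate the digits of all advice points, because a machine has no time to remove exponentially many leading digits. Instead we move each point to a nondegenerate zero of a polynomial system with small circuits. The concatenation is then a starting point from which Newton's method recovers the first advice point. Subtracting that point exposes the next one.

**Theorem 4.3.** *For a binary language $L$, the following are equivalent:*

1. $L\in\mathrm{BP}(\mathrm P_{\mathbb R})$.
2. *$L$ has bounded real advice.*
3. *$L$ is decided by a family of stable circuits.*

Together with Lemma 4.1, we get:

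**Theorem 4.4.** *Let $T$ have arbitrary real weights. Then for almost every $\beta>0$, if $T$ decides a binary language in polynomial time at inverse temperature $\beta$, this language is in $\mathrm{BP}(\mathrm P_{\mathbb R})$.*

## 5 Simulating BSS-Machines using Soft Attention

It remains to evaluate stable circuits with a plain transformer. A head that attends to two vectors with scores $\pm y$ and values $\pm z$ returns

$$y\otimes z=z\tanh(\beta y).$$

For small $y$ this is close to $\beta yz$. We represent each number as a fraction with a doubly exponentially small numerator and denominator. The unknown factor $\beta$ then cancels, and the remaining error is too small to affect a stable circuit.

A stack machine in the style of Siegelmann and Sontag [1995] issues the instructions, and a coordinate that doubles in every step makes memory access sufficiently sharp. The only discontinuous operation is the halting condition.

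**Theorem 5.1.** *Let $I$ be as in Definition 2.4. Every language in $\mathrm{BP}(\mathrm P_{\mathbb R})$ is decided in polynomial time, for all $\beta\in I$, by one plain transformer with real weights. For languages in $\mathrm P^{\mathrm{PosSLP}}$, the weights can be chosen rational.*

## 6 Conclusion

Theorems 3.6, 4.4 and 5.1 give the following equalities.

**Theorem 6.1.** *For every interval $I$ as in Definition 2.4 and both kinds of recursion,*

$$\mathbf{Soft}_{\mathbb Q}(I)=\mathrm{BP}(\mathrm P^0_{\mathbb R})=\mathrm P^{\mathrm{PosSLP}}\qquad\text{and}\qquad\mathbf{Soft}_{\mathbb R}(I)=\mathrm{BP}(\mathrm P_{\mathbb R}).$$

*The classes do not change if only plain transformers are allowed.*

Table 1: Binary languages decided in polynomially many steps with feedforward activations

| Weights | Correct for | Relation | Class |
|---|---|---|---|
| rational | all $\beta\in I$ | $=$ | $\mathrm P^{\mathrm{PosSLP}}$ |
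| rational | a dense set of $\beta\in I$, common time bound | $=$ | $\mathrm P^{\mathrm{PosSLP}}$ |
| real | all $\beta\in I$ | $=$ | $\mathrm{BP}(\mathrm P_{\mathbb R})$ |
| real | a set of $\beta$ of positive measure | $=$ | $\mathrm{BP}(\mathrm P_{\mathbb R})$ |

**Hard Attention** Plain hard attention transformers with rational weights are polynomially equivalent to linear BSS-machines over $\mathbb Q$ with degree-2 branching [Ehrmuth, 2026]. On binary inputs such machines decide exactly P in polynomial time, because their numbers keep polynomial length. Hence $\mathbf{Soft}_{\mathbb Q}(I)$ is strictly larger than its hard attention counterpart if and only if PosSLP is not in P.

**Further Research** Our upper bounds leave open what happens at a single prescribed temperature, for example with rational weights and $\beta=1$. This seems to require a quantitative form of Schanuel's conjecture. They also do not cover arithmetic circuits as activation functions, for which Lemma 3.2 fails. Finally, Allender et al. [2009] conjectured that $\mathrm{BP}(\mathrm P_{\mathbb R})=\mathrm P^{\mathrm{PosSLP}}/\mathrm{poly}$. By Theorem 6.1, this is equivalent to the statement that real weights are worth only polynomially many advice bits to the transformers of Definition 2.4.

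## References

E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5):1987–2006, 2009.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

L. Blum, F. Cucker, M. Shub, and S. Smale. *Complexity and Real Computation*. Springer, 1998.

J. M. Borwein and P. B. Borwein. *Pi and the AGM*. Wiley, 1987.

R. P. Brent. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23(2):242–251, 1976.

O. Chapuis and P. Koiran. Saturation and stability in the theory of computation over the reals. *Annals of Pure and Applied Logic*, 99:1–49, 1999.

G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

L. Ehrmuth. Hard attention transformers and BSS-machines. In *NeurIPS*, 2026.

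D. Halperin and C. R. Shelton. A perturbation scheme for spherical arrangements with application to molecular modeling. *Computational Geometry*, 10:273–287, 1998.

S. Hao, S. Sukhbaatar, D. Su, X. Li, Z. Hu, J. Weston, and Y. Tian. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.

M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176, 1997.

A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.

A. Khovanskii and S. Yakovenko. Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$. *Journal of Dynamical and Control Systems*, 2:103–123, 1996.

A. Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, pages 441–467. A K Peters, 1996.

W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. In *ICLR*, 2024.

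J. Pérez, P. Barceló, and J. Marinkovic. Attention is Turing-complete. *Journal of Machine Learning Research*, 22(75):1–35, 2021.

N. Roytwarf and Y. Yomdin. Bernstein classes. *Annales de l'Institut Fourier*, 47(3):825–858, 1997.

H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 131:331–360, 1994.

H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1):132–150, 1995.

P. Yin and X.-S. Gao. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083, 2026.

## A Proofs of Section 3

*Proof of Lemma 3.2.* A run has polynomially many operations and tests, and after freezing, each operation is a small soft circuit. Every frozen network satisfies $\|\text{output}\|\le C(1+\|\text{input}\|)$, where $C$ is uniform over $W$ and the finitely many ways to freeze it. For every real $\beta$, attention forms convex combinations. So all vectors have norm $2^{O(t)}(n+t)$, as in Lemma 5.1 of Ehrmuth [2026]. Scores and sums of squares are quadratic in these vectors, and the arguments of inverse square roots are bounded below by a positive constant. □

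**Lemma A.1.** *Put $h=2^{-6s^2}$ and consider an $s$-tame circuit at a point $(b,w)\in[0,\Gamma]\times W$.*

(a) *If every gate, including $\beta$, is computed with an additional complex error of size at most $\eta\le h$, then all gates change by at most $2^{5s^2}\eta$. All gates are holomorphic functions of $\beta$ on $|\beta-b|\le h$. On this disc, all arguments of $\exp$ have imaginary part less than $1$ in absolute value.*

(b) *For $j\le p$, where $p$ is moderate, the $j$-th derivative of $f$ with respect to $\beta$ is an integer polynomial $F_j$ in the values of the gates. It depends only on the circuit and has moderate degree and coefficient length.*

*Proof.* (a) Let the arguments of an operation vary by at most $2^{-3s}$ in $\mathbb C$. We claim that the operation is holomorphic and $2^{4s}$-Lipschitz there. This is clear for sums and products. The argument of an inverse square root is at least $2^{-2s}$, so the derivative stays below $2^{3s+1}$.

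In a block, each exponent changes by less than $1/10$. The denominator therefore stays within $11\%$ of its positive value, and the outputs $\pi_l$ satisfy $\sum_l|\pi_l|\le2$. The derivative of $\pi_l$ with respect to the $m$-th exponent is $\pi_l(\delta_{lm}-\pi_m)$, which proves the claim. By induction, the errors are at most $(2^{4s}+1)^s\eta\le2^{5s^2}\eta\le2^{-3s}$.

(b) We have $(g^{-1/2})'=-\frac12(g^{-1/2})^3g'$, where $\frac12$ is a gate, and

$$\pi_l'=\pi_l\Big((\beta g_{i_l})'-\sum_m\pi_m(\beta g_{i_m})'\Big).$$

By induction, the derivative of each gate is an integer polynomial in the gates, of degree $O(s)$ and with coefficient sum $s^{O(s)}$ in absolute value. So each differentiation of a polynomial adds $O(s)$ to its degree and multiplies this sum by at most $s^{O(s)}$ times the degree. □

*Proof of Lemma 3.3.* By Lemma A.1(a), it suffices to perform each operation with error $2^{-N-6s^2}$. We show that square roots and exponentials can be computed with relative error $2^{-M}$ using $(s+\log M)^{O(1)}$ operations. A value $M=N+s^{O(1)}$ then suffices.

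To compute $\sqrt v$ for $v\in[2^{-O(M)},2^{O(M)}]$, find the binary exponent of $v$ by binary search and perform $O(\log M)$ Newton steps.

Let $F(k)$ be the reciprocal of the arithmetic-geometric mean of $1$ and $k$. Then $\frac\pi2F(k)=\ln(4/k)+O(k)$ as $k\to0$ [Borwein and Borwein, 1987, Chapter 7]. For $\delta=2^{-2M}$, $k=\delta^2$ and $y\in[1/2,2]$, this gives

$$\ln y=\delta\,\frac{F(k)-F(ky)}{F(k)-F(k+k\delta)}+O(\delta).$$

The iteration for the mean reaches relative error $\delta^3$ in $O(\log M)$ rounds, since the logarithm of the ratio of the two terms first halves and then converges quadratically. Both means are monotone and homogeneous, so the relative errors from the square roots only add up.

For $|x|\le1/4$, start from $y=1$ and iterate $y\leftarrow y(1+x-\ln y)$. The error $e=\ln y-x$ becomes $e+\ln(1-e)$, which is at most $e^2$ in absolute value. Using the approximate logarithm adds $O(\delta)$. So $O(\log M)$ rounds give $\exp(x)$. For $|x|\le2^{O(s)}$, divide $x$ by $2^{O(s)}$ and square the result $O(s)$ times, which costs $O(s)$ bits of relative precision. □

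For Lemma 3.4 we use the following theorem [Khovanskii, 1991, §1.4]. Consider $m$ equations in $m$ real unknowns. Let each be a real polynomial of degree at most $d$ in the unknowns, in the exponentials of $k$ linear forms, and in the sines and cosines of $l$ linear forms. In the region where these $l$ forms have absolute value below $\pi/2$, the number of nondegenerate solutions is at most

$$d^m(md+l+1)^{k+l}\,2^{\,l+(k+l)(k+l-1)/2}.$$

*Proof of Lemma 3.4.* We may assume that $G$ is not identically zero. Fix $b\in[0,\Gamma]$, and choose a circle around $b$ with radius in $(h/2,h)$ on which $G$ has no zero.

*Variation of the argument.* Introduce complex unknowns for $\beta$, for the other gates of both copies of the circuit, and for the exponents $E_l=\beta g_{i_l}$. Each unknown except $\beta$ has a defining equation. For an inverse square root $X$ of $g$ it is $X^2g=1$, and in a block it is $\pi_l\sum_me^{E_m}=e^{E_l}$. With respect to the unknowns they define, these equations have a triangular Jacobian with nonzero diagonal.

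Split them into real and imaginary parts. Add the equation of the circle and the equation $\operatorname{Im}(e^{-i\theta}G)=0$. Every point of the circle where $\arg G\equiv\theta \pmod\pi$ and $\arg G$ has nonzero derivative gives a nondegenerate solution. The system has degree $3$ and $m,k,l=O(s)$. By Lemma A.1(a) and Khovanskii's theorem, there are at most $p=2^{O(s^2)}$ such points. This bound does not depend on $\theta,b,\lambda,\lambda',w_1,w_2$. Integrating over $\theta\in[0,\pi)$ shows that the total variation of $\arg G$ on the circle is at most $\pi p$.

*Factorization.* By the argument principle, $G$ has at most $p/2$ zeros inside the circle. Write $G=BU$, where $B$ is a polynomial with these zeros and $U(b)=1$. The argument of each linear factor varies by $2\pi$, so $\arg U$ varies by at most $2\pi p$. The harmonic function $\operatorname{Im}\ln U$ vanishes at $b$ and is therefore bounded by $2\pi p$ on the disc. Put $\rho=h/4$. The Borel–Carathéodory inequality gives $|\ln U|\le4\pi p$, and hence

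$$2^{-19p}\le|U(\beta)|\le2^{19p}\qquad\text{for }|\beta-b|\le\rho.$$

Let $H$ be the largest absolute value of a coefficient of the polynomial $u\mapsto B(b+\rho u)$. By Cauchy's estimate, the Taylor coefficients of $u\mapsto1/U(b+\rho u)$ are at most $2^{19p}$. Since $B=G/U$ has degree at most $p$, we obtain

$$H\le(p+1)2^{19p}[G]_b\qquad\text{and}\qquad\max_{|\beta-b|\le\rho}|G(\beta)|\le(p+1)2^{19p}H. \tag{1}$$

*The three claims.* Claim (b) follows from (1) and Cauchy's estimate. If $|b'-b|\le\rho/2$, Cauchy's estimate at $b'$ gives

$$[G]_{b'}\le(2/\rho)^p(p+1)2^{19p}H\le(2/\rho)^p(p+1)^22^{38p}[G]_b. \tag{2}$$

Any two points of $[0,\Gamma]$ are joined by at most $2\Gamma/\rho$ such steps. This number is moderate, which proves (a).

For (c), let $0<\eta\le1$, and let $u\in[0,1]$ have distance at least $\eta$ from every root $\zeta$ of $u\mapsto B(b+\rho u)$. This excludes a set of measure at most $2p\eta$. Then $|u-\zeta|\ge\frac\eta2\max(1,|\zeta|)$ for each root. By Vieta's formulas, the absolute value of the leading coefficient times $\prod_\zeta\max(1,|\zeta|)$ is at least $2^{-p}H$. Hence

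$$|G(b+\rho u)|\ge2^{-19p}(\eta/4)^pH.$$

By (2) with $b'=b$ and by (a), we have $H\ge2^{-K_1}[G]_0$ with a moderate $K_1$. Cover $[0,\Gamma]$ by $\Gamma/\rho$ intervals $[b,b+\rho]$. The excluded set has total measure at most $2p\eta\Gamma$, so it suffices to take $\eta=2^{-s^2}/(2p\Gamma)$. □

*Proof of Lemma 3.5.* Write $a_j=a_j(G,b)$ and assume $[G]_b>0$. Call $r$ a *tie* if there are $i<j\le p$ with $a_i,a_j\ne0$ such that $|a_i|\varepsilon_r^i$ and $|a_j|\varepsilon_r^j$ differ by a factor of at most $4p$.

Suppose that $r$ is not a tie, and let $S$ be the largest term $|a_j|\varepsilon_r^j$ with $j\le p$. Then $S\ge\varepsilon_r^p[G]_b$, and the other such terms add up to at most $S/4$. If $Q\ge K(p+2)+3$, Lemma 3.4(b) bounds the sum of the terms with $j>p$ by

$$2^{K(p+2)+1}\varepsilon_r^{p+1}[G]_b\le S/4.$$

So $|G(b+\varepsilon_r)|\ge S/2$, as required.

It remains to refute that every $r\le s+1$ is a tie. Suppose so, with pairs $i_r<j_r$, and put $\xi_r=a_{i_r}/a_{j_r}$. Then

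$$\log|\xi_r|=-(j_r-i_r)Q^rN+\theta_r,\qquad|\theta_r|\le\log(4p). \tag{3}$$

By Lemma A.1(b), $p!\,a_j$ is the value of the integer polynomial $P_j=(p!/j!)F_j$ in $s$ variables. Let $\Delta$ bound the degrees of the $P_j$ and put $D=2((s+1)\Delta)^s$. Consider the $(D+1)^{s+1}$ polynomials

$$\Pi_e=\prod_{r=1}^{s+1}P_{i_r}^{\,e_r}P_{j_r}^{\,D-e_r},\qquad e\in\{0,\dots,D\}^{s+1}.$$

They involve at most $((s+1)D\Delta+1)^s\le\frac12(D+1)^{s+1}$ monomials.

By Siegel's lemma, a homogeneous linear system with $m$ unknowns, at most $m/2$ equations and integer coefficients bounded by $C$ has a nonzero integer solution bounded by $mC$. So there is a nontrivial identity $\sum_eq_e\Pi_e=0$ with integers $q_e$ whose length has a moderate bound independent of $Q$ and $N$. Evaluating it at the gate values and dividing by $\prod_r(p!\,a_{j_r})^D$ gives $\sum_eq_e\xi^e=0$.

Let $e\ne e'$, and let $r$ be the last index where they differ. By (3),

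$$\big|\log|\xi^e|-\log|\xi^{e'}|\big|\ge Q^rN-2DpQ^{r-1}N-(s+1)D\log(4p)\ge Q/2$$

if $Q_0$ is a sufficiently large moderate number. We may also assume $2^{Q/2}>\sum_e|q_e|$. Then the largest $|\xi^e|$ with $q_e\ne0$ dominates the sum, which cannot vanish. This is a contradiction. □

*Proof of Theorem 3.6.* Take $\Gamma\ge\beta_2$ and $s$ from Lemma 3.2, and let $G=f(\cdot,w)$ for an $s$-tame circuit. At $\beta=0$, each gate in a block of length $k$ equals $1/k$. So the gate values at $\beta=0$ are the unique solution of a system of polynomial equations and inequalities with rational coefficients. By Lemma A.1(b), each set $\{a_j(G,0)\}$ with $j\le p$ is moderate. Lemma 2.5(a) and Lemma 3.4(a) now give a moderate $K_2$ such that

$$G\equiv0\qquad\text{or}\qquad[G]_b\ge2^{-K_2}\text{ for all }b\in[0,\Gamma].$$

Fix a moderate $Q\ge Q_0+K_2+p+6s^2$. The machine keeps a rational number $b$ in a register and an integer $N$ in binary. The invariant is that $J=[b,b+2^{-N}]$ lies in $I$ and that the tests processed so far have known, constant signs on $J$. Initially $b=\beta_1$ and $N$ is a constant.

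To process the next test, construct its circuit from these signs. It computes the true value $G$ of the test for all $\beta\in J$. Put $\theta=2^{-Q^{s+2}N}$, and evaluate $G$ with error at most $\theta/4$ at the $s+1$ points of Lemma 3.5. If $G\not\equiv0$, one of the exact values has absolute value at least

$$2^{-1-K_2-pQ^{s+1}N}\ge\theta.$$

So if all approximations are below $3\theta/4$ in absolute value, then $G\equiv0$. In this case record the sign $0$ and keep $J$.

Otherwise, move $b$ to a point where the approximation is at least $3\theta/4$ in absolute value, record its sign, and replace $N$ by $Q^{s+3}N$. The new interval lies in the old one. We have $|G(b)|\ge\theta/2$, and by Lemma A.1(a), $G$ varies by at most $\theta/4$ on the new interval. This restores the invariant.

There are at most $s$ tests, so $N=O(Q^{s(s+3)})$ stays moderate. By Lemma 3.3 the running time is polynomial. For the last statement, note that $J$ meets every dense subset of $I$. □

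## B Proofs of Section 4

*Proof of Lemma 4.1.* Let $K$ be as in Lemma 3.4 and put $\theta=2^{-2K-2}$. For an $s$-tame circuit and $w'\in W$, write $a_j(w')=a_j(f(\cdot,w'),0)$, and let $A=[f(\cdot,w)]_0$. We impose the following conditions on a pair $(w',\eta)\in W\times(0,1]$.

- If $A=0$, we require $a_j(w')=0$ for all $j\le p$.
- If $A>0$, choose $k\le p$ and $\sigma=\pm1$ with $\sigma a_k(w)=A$. Choose multiples $r_j\in[-1,1]$ of $\theta$ with $|a_j(w)/A-r_j|\le\theta$. With $A'=\sigma a_k(w')$, we require $A'\ge\eta$ and $|a_j(w')-r_jA'|\le\theta A'$ for all $j\le p$.

The gate values at $\beta=0$ are defined from $w'$ by polynomial equations and inequalities. So by Lemma A.1(b), these conditions define a moderate set. There are $2^{O(s\log s)}$ circuits, and the intersection of their sets is moderate too. It contains $(w,\eta)$ for all sufficiently small $\eta$. Its projection to $\eta$ is thus a nonempty moderate interval with left end $0$. By Lemma 2.5(a), the intersection contains a point $(w_s,2^{-K_3})$ with moderate $K_3$.

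By Lemma 3.4(c) and the Borel–Cantelli lemma, almost every $\beta$ satisfies $|f(\beta,w)|\ge2^{-K}A$ for all large $s$ and all $s$-tame circuits. Fix such $\beta$ and $s$.

If $A=0$, Lemma 3.4(a) gives $f(\beta,w)=f(\beta,w_s)=0$. Otherwise, let $A'$ be the value at $w_s$ and put

$$G=\frac{f(\cdot,w)}{A}-\frac{f(\cdot,w_s)}{A'}.$$

Our conditions give $[G]_0\le2\theta$. By Lemma 3.4(a), $|G(\beta)|\le2^{K+1}\theta=2^{-K-1}$. The first quotient is at least $2^{-K}$ in absolute value at $\beta$. So the second has the same sign, and $|f(\beta,w_s)|\ge2^{-K-1-K_3}$. □

In what follows we use the function

$$\chi(v)=\mathrm{ReLU}(v-1)-\mathrm{ReLU}(v-2)-\mathrm{ReLU}(-v-1)+\mathrm{ReLU}(-v-2).$$

It is zero for $|v|\le1$ and equals $\mathrm{sign}(v)$ for $|v|\ge2$.

*Proof of Theorem 4.3.* The implication from 1 to 2 is immediate. For the implication from 3 to 1, a machine reads the circuit descriptions from the digits of one additional constant and evaluates the relevant circuit. We prove that 2 implies 3. Assume $c\ge1$.

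*An open set of advice points.* Unroll the machine for length $n$ into a circuit with sign gates, of polynomial size $s\ge n$. For each of the $2^n$ words, fix all sign gates to their values at $\omega_n$. Their arguments become integer polynomials $P(\omega)$ with circuits of size $O(s)$. Let $\sigma_P$ be the sign of $P(\omega_n)$.

Consider the $\eta\in(0,1]$ for which there is an $\omega$ with $\eta\|\omega\|\le1$, with $P(\omega)=0$ whenever $\sigma_P=0$, and with $\sigma_PP(\omega)\ge\eta$ otherwise. They form a nonempty moderate interval with left end $0$. By Lemma 2.5(a) there is a moderate $K$ for which the conditions

$$\|\omega\|<2^K,\qquad|2^KP(\omega)|<1\text{ if }\sigma_P=0,\qquad\sigma_P2^KP(\omega)>2\text{ if }\sigma_P\ne0$$

define a nonempty set $U$. Replace each gate $\mathrm{sign}(v)$ by $\chi(2^Kv)$. By induction over the gates, the new circuit decides $L$ on length $n$ for every $\omega\in U$.

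Write $U=\{P_1>0,\dots,P_m>0\}$. Here $m$ is moderate and each $P_i$ has a circuit of polynomial size. By Lemma 2.5(a) again, some point satisfies $P_i\ge2^{-K_4}$ for all $i$, with $K_4$ moderate.

*A nondegenerate advice point.* For $\tau\in\mathbb R^{2c+1}$, put

$$\epsilon_i=\sum_{l=0}^{c}\tau_{l+1}\,i^l,\qquad \ell=(\tau_{c+2},\dots,\tau_{2c+1}).$$

For every nonempty $S\subseteq\{1,\dots,m\}$ with $|S|\le c+1$, we require that $\epsilon_S=(\epsilon_i)_{i\in S}$ is a regular value of $P_S=(P_i)_{i\in S}$. We also require that $(\epsilon_S,\ell)$ is a regular value of

$$\Psi_S(\omega,\lambda)=\Big(P_S(\omega),\ \sum_{i\in S}\lambda_i\nabla P_i(\omega)\Big).$$

The linear map $\tau\mapsto(\epsilon_S,\ell)$ is onto, by the Vandermonde determinant. By Sard's theorem, the $\tau$ that violate a requirement form a null set, and this set is moderate. By Lemma 2.5(b) we may take $\tau_l=2^{-Q^l}$ for a moderate $Q$. We choose $Q$ so large that $2^{-Q}\le\epsilon_i\le2^{-K_4}$ for all $i$.

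The set where all $P_i\ge\epsilon_i$ is a nonempty compact subset of $U$. Let $\omega$ minimize $\ell\cdot\omega$ on it, and let $S$ be the set of tight constraints. It is nonempty because $\ell\ne0$. It has at most $c$ elements, because a map $\mathbb R^c\to\mathbb R^{c+1}$ attains no regular value. The gradients of the tight constraints are independent, so there are Lagrange multipliers $\lambda$ with $\Psi_S(\omega,\lambda)=(\epsilon_S,\ell)$. Thus $z_n=(\omega,\lambda)$ is a nondegenerate solution of a square system in at most $2c$ unknowns. The system and its Jacobian have circuits of polynomial size with constant $1/2$.

The nondegenerate solutions form a finite moderate set. Lemma 2.5(a) bounds their coordinates from above and their Jacobian determinants away from zero. On the unit ball around $z_n$, the first and second derivatives of the system are bounded by $2$ to a moderate power. Hence there is a moderate integer $E_n\ge1$ such that $\|z_n\|\le2^{E_n}$ and every point $z$ with $e=\|z-z_n\|\le2^{-E_n}$ has the following properties:

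- Its first $c$ coordinates lie in $U$.
- The Jacobian determinant at $z$ is at least $2^{-E_n}$ in absolute value.
- A Newton step maps $z$ to within $2^{E_n-1}e^2$ of $z_n$.

*Finitely many constants.* Pad the $z_n$ with zeros to length $2c$. Put $N_n=E_n+E_{n+1}+2$ and

$$\alpha_j=\sum_{k\ge j}2^{-(N_j+\dots+N_{k-1})}z_k.$$

Then $\alpha_j=z_j+2^{-N_j}\alpha_{j+1}$ and $\|\alpha_j-z_j\|\le2^{-E_j-1}$. Our constants are $1/2$ and the coordinates of $\alpha_1$.

For length $n$, put $\eta_j=2^{-(N_j+1)-\dots-(N_n+1)}$ for $j\le n$, so that $\eta_j\le2^{-E_j-1}$. Suppose that the circuit has computed $\alpha_j$ with error at most $\eta_j$, as is the case for $j=1$. This approximation is within $2^{-E_j}$ of $z_j$. Starting from it, $O(\log\log(1/\eta_j))$ Newton steps give $z_j$ with error at most $\eta_j$. If $j<n$, subtracting and multiplying by $2^{N_j}$ gives $\alpha_{j+1}$ with error at most $\eta_{j+1}$.

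After $n$ rounds we have a point of the set $U$ for length $n$, and we append the circuit from the first part. The total size is polynomial. Division by a determinant $D$ is performed as multiplication by $D\cdot(1/D^2)$. By the bounds above, the resulting circuits are stable. □

*Proof of Theorem 4.4.* Exclude the null sets of Lemma 4.1 for $\Gamma=1,2,\dots$, and suppose that $T$ decides $L$ in polynomial time at one of the remaining $\beta$. For inputs of length $n$, take $s$ from Lemma 3.2 and use $(\beta,w_s)$ as advice. The machine constructs the circuit of each test from the earlier signs and evaluates it at $(\beta,w_s)$ with error $2^{-K'-2}$, using Lemma 3.3. By Lemma 4.1, this determines the sign of the test at $(\beta,w)$ for all large $n$. The finitely many other words are stored in a table. So $L$ has bounded real advice, and Theorem 4.3 applies. □

## C Proofs of Section 5

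**Definition C.1.** A *memory program* acts on two registers $y,z\in[-1,1]$ and a list of records. It is a sequence of instructions of three kinds.

- Apply to $(y,z)$ a map $[-1,1]^2\to[-1,1]^2$ from a fixed finite subset of $\mathbf{FF}_R$.
- *Write* to an address $a$, which appends the record $(a,y,z)$.
- *Read* from a used address $a$, which sets $z$ to $\sum_re^{\beta y_r}z_r/\sum_re^{\beta y_r}$. The sums range over the records $(a,y_r,z_r)$.

**Lemma C.2.** *Let $L$ be decided by stable circuits with constants in $R$. From a word $x$ and the circuit for its length, one can compute in polynomial time a memory program with the following property. For all $\beta\in I$, the final value of $z$ is at least $2^{-E}$ if $x\in L$ and at most $-2^{-E}$ otherwise, where $E$ is moderate.*

*Proof.* An address with one record stores a value. Writing $(y,z)$ and $(-y,-z)$ to a fresh address and reading it gives $y\otimes z=z\tanh(\beta y)$. So a program can apply $\otimes$, ReLU, half sums, half differences and multiplications by fixed constants in $[-1,1]$ to stored values. After rescaling, we may assume that the constants of the circuit lie in $[-1,1]$.

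Choose a rational $0<\delta_0\le\min(1,1/(2\beta_2))$ and compute $\delta_{k+1}=\delta_k\otimes\delta_k$. Then

$$\tfrac12(\beta\delta_k)^2\le\beta\delta_{k+1}\le(\beta\delta_k)^2,$$

so $\delta_k=2^{-\Theta(2^k)}$ uniformly on $I$. Put $\delta=\delta_k$ for a polynomial $k$ to be chosen. We represent each gate by a pair $(\mu,\nu)$ with $|\mu|,\nu\le\delta$, which stands for $\mu/\nu$:

| Gate | Pair |
|---|---|
| constant or input bit $\alpha$ | $(\alpha\delta,\ \delta)$ |
| product | $(\mu\otimes\mu',\ \nu\otimes\nu')$ |
| sum or difference | $\big((\mu\otimes\nu'\pm\mu'\otimes\nu)/2,\ (\nu\otimes\nu')/2\big)$ |
| ReLU | $(\mathrm{ReLU}(\mu),\ \nu)$ |
| reciprocal | $(\nu,\ \mu)$ |

For $|y|\le\delta$ we have $y\otimes z=\beta yz(1+O(\delta^2))$. Let $2^K$ bound the exact values of all gates, so that the arguments of reciprocals are at least $2^{-K}$. If the operands of a gate are represented with error $e\le2^{-K-1}$, its result is represented with error $2^{O(K)}(e+\delta)$. A polynomial $k$ therefore keeps all errors below $2^{-K-1}$.

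Each new denominator is at least $\delta$, $\beta_1\nu\nu'/4$ or $2^{-K-1}\nu$. So all denominators are positive and $\log(1/\nu)$ stays moderate. At the output, $\mu/\nu$ is within $1/2$ of $\pm1$. The program ends by loading this $\mu$ into $z$. □

*Proof of Theorem 5.1.* A language in $\mathrm{BP}(\mathrm P_{\mathbb R})$ has stable circuits by Theorem 4.3. For a language in $\mathrm P^{\mathrm{PosSLP}}$, unroll a constant-free machine and replace $\mathrm{sign}(v)$ by $\chi(2v)$, which is correct on integers. This gives stable circuits that are computable in polynomial time. We construct a transformer that runs the program of Lemma C.2. For a flag $e\in\{0,1\}$ and $|v|\le C$, it can compute

$$e\cdot v=\mathrm{ReLU}(v+C(e-1))-\mathrm{ReLU}(-v+C(e-1)).$$

*The controller.* We use a finite control with binary stacks. Its state is encoded by flags, and a stack $b_1b_2\dots$ by $\sum_i(2b_i+1)4^{-i}$. The top symbol and emptiness are computed exactly by ReLU networks, and pushing or popping a known symbol is affine [Siegelmann and Sontag, 1995]. So one step is a function in $\mathbf{FF}_R$. The zero vector represents an inactive controller and stays zero until a start flag loads the initial configuration. For real weights, this configuration has an infinite stack containing all circuit descriptions.

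The controller reads one input symbol per step until it sees $0$. It then raises a flag $e$ for one step, waits for at least $m$ steps, computes the program and issues its instructions. The polynomial $m$ is chosen below. Addresses are multiples of $2^{-q}$ in $[0,1]$, with $q$ polynomial. The numbers $a$ and $a^2$ are assembled in two coordinates by steps $r\leftarrow(r+\text{bit})/2$. The registers $y,z$ are kept next to the controller and do not influence it.

There are two outputs. The *record block* is $(1,a,a^2,y,z)$ during a write instruction and zero otherwise. The *answer* is $z$ at the end of the program and exactly zero before.

Under **C**-recursion the controller occupies the last position, and its next configuration is appended. Under **R**-recursion it stays at position $1$. In both cases it is carried from step to step exactly.

*Reading the input.* The input embedding increments a counter $\tau$, which is passed on to the output. The position of the controller has $\tau=i$ in step $i$. The start flag is raised when $\tau=1$, and under **R**-recursion only at position $1$. Below, $C$ is a constant that is large in terms of $\beta_1$.

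Under **C**-recursion, appended vectors have $v=0$, and $\tau^2,\tau^3$ are maintained by affine recurrences. A head with constant scores averages $\mathrm{ReLU}(2-j)$ and so gives $1/j$ to position $j$. A second head uses the scores

$$-C(i+1)\Big(j+\frac{i^2}{j}\Big)=-C(i+1)\Big(2i+\frac{(j-i)^2}{j}\Big).$$

They are maximal at $j=i$ and smaller by at least $C|j-i|$ elsewhere. So position $i$ gets weight at least $7/8$.

Under **R**-recursion, every position keeps its value $v$. Position $j$ sets $v'=v$ if $j=\tau$, and $v'=0$ otherwise. A head with constant scores computes $(N+1)/2$, where $N$ is the length of the sequence. A second head uses the scores $C(N+1)|v'|$ and returns $v'$. For $i\le n$ it puts weight at least $7/8$ on position $i$, and for $i>n$ it returns zero.

In both cases, applying $\chi$ to three times the result gives the $i$-th input symbol exactly, and $0$ after the end of the input.

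*Large queries.* Let $\Phi$ be the update of the controller configuration $\bar c$, without the registers and with input symbol and start flag equal to zero. Replace each bias $b$ in its network by $bu$. The new network satisfies $\Phi'(u\bar c,u)=u\Phi(\bar c)$ for $u\ge0$. We keep additional coordinates, initially zero, with the update

$$(\tilde c,u)\leftarrow2\big(\Phi'(\tilde c,u),u\big)+e\cdot\big(\Phi(\bar c),1\big).$$

After the flag $e$ has been raised, $u$ doubles in every step and $\tilde c=u\bar c$. So $u$ and $ua$ are available, and $u\ge2^m$ whenever an instruction is issued.

*Memory.* Under **C**-recursion, earlier record blocks remain in the sequence, and the answer serves as $hlt$. A read instruction uses the query $(2u,2ua,-u,1,0)$ against the record blocks. A record $(a_r,y_r,z_r)$ gets the score

$$u\big(2+a^2-(a-a_r)^2\big)+y_r,$$

and a position without a record gets $0$. The records with address $a$ thus have the relative weights of Definition C.1. All other positions together have weight at most $N\exp(-\beta_1(2^m4^{-q}-2))$.

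Under **R**-recursion, a further head gives each position its coordinate $u$ as score. Only position $1$ can have $u\ne0$, and it receives weight $\lambda\ge1-Ne^{-\beta u}$. The new position, recognized by $\tau=1$, copies the resulting record block into separate coordinates and keeps it. Read instructions use these coordinates. The stored block is $\lambda$ times the intended one, which changes a later score by at most $(5u+1)(1-\lambda)$ and a value by at most $1-\lambda$. The new position also copies $\lambda$ times the answer into $hlt$. This preserves its sign, including the value zero.

*Errors.* Let $t\ge n$ be the total number of steps. It is polynomial in $n$ and $m$, and we have $N\le 2t$ and $u\le2^t$. A softmax average of numbers in $[-1,1]$ changes by at most $2\beta$ times the largest change of a score plus the largest change of a value. So each instruction is Lipschitz in the registers and records, with a constant that is uniform on $I$. By the estimates above, the final value of $z$ has error at most

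$$2^{O(t)}\exp(-\beta_12^m4^{-q}).$$

For a sufficiently large polynomial $m$, this is below $2^{-E-1}$. Hence $hlt$ is zero until the end of the program and then has the correct sign, for every $\beta\in I$. The only weights that may be irrational are the constants of the circuits and the infinite stack. Neither is needed for $\mathrm P^{\mathrm{PosSLP}}$. □
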